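\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\GG}{\mathbb G}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ee}{\mathfrak e}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Ergodicity and complexity for BMC]{The critical curve between ergodicity and complexity in bifurcating Markov models}
\author{Claude}
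\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we determine how complex a class of functions may be if the empirical process of a bifurcating Markov chain is to satisfy a uniform central limit theorem. Suppose that the tagged chain is uniformly ergodic with rate $\alpha$. Bounded classes with $L^2$ bracketing entropy $O(\delta^{-\gamma})$, $0<\gamma<2$, are then always Donsker if $2\alpha^{2-\gamma/2}<1$, and need not be otherwise. The two known thresholds, $\alpha=1/2$ and $\alpha=1/\sqrt2$, are thus the ends of one critical curve. If the $L^2$ rate $\lambda\in[\alpha,\sqrt\alpha]$ is also prescribed, the curve becomes $2\alpha^{2-\gamma}\lambda^\gamma=1$, and beyond it we find the exact exponent of uniform convergence. For stationary reversible chains with $2\alpha^2<1$, Ossiander's theorem holds unchanged. The main tool is a maximal inequality, proved by a recursion in which the compensator of the chaining inherits the brackets of the class.
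\end{abstract}

\maketitle

\section{Introduction}

We begin with the model and its empirical process. The state space $S$ is a Polish space, for instance $\RR$. Functions are real and Borel, and $\|f\|_\infty=\sup_S|f|$. Classes of functions are taken countable, so that suprema are measurable.

\subsection{Markov chains on the binary tree}

Let $\GG_n=\{0,1\}^n$ be the $n$-th generation of the tree $\TT=\bigcup_{n\ge0}\GG_n$. The root is $\emptyset$ and the daughters of $u$ are $u0$ and $u1$. Let $\nu$ be a probability on $S$ and $\Pp$ a Markov kernel from $S$ to $S^2$.

\begin{defi}
A process $(X_u)_{u\in\TT}$ is a bifurcating Markov chain (BMC) with initial law $\nu$ and kernel $\Pp$ if $X_\emptyset$ has law $\nu$ and if, given $\Ff_n=\sigma(X_u,\ u\in\GG_0\cup\dots\cup\GG_n)$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_n$, are independent with laws $\Pp(X_u,\cdot)$.
\end{defi}

\subsection{The tagged chain and the empirical process}

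Let $\Qq$ be the average of the two marginals of $\Pp$. It is the kernel of the tagged chain, which follows a uniformly chosen lineage. We always assume that $\Qq$ has an invariant probability $\mu$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $p<\infty$, and we set
\[
\widetilde g=g-\mu(g),\qquad \mu_n=\frac1{|\GG_n|}\sum_{u\in\GG_n}\delta_{X_u},\qquad Z_n(g)=|\GG_n|^{1/2}\mu_n(\widetilde g).
\]
Given $\Ff_n$, the subtrees rooted in $\GG_n$ are independent BMCs, and
\begin{equation}\label{eq:mto}
\E[\mu_{n+m}(f)\mid\Ff_n]=\mu_n(\Qq^mf).
\end{equation}
A class $\Gg$ is \emph{Donsker} if $Z_n$ converges weakly in $\ell^\infty(\Gg)$ to a tight centred Gaussian process.

We consider the signed kernels $T_m(x,\cdot)=\Qq^m(x,\cdot)-\mu$ and their total variation kernels $K_m(x,\cdot)=|T_m(x,\cdot)|$. Two rates of ergodicity will be used.

\begin{assumption}\label{ass:unif}
There are $R\ge1$ and $\alpha\in(0,1)$ such that $\|T_mf\|_\infty\le R\alpha^m\|f\|_\infty$ for all bounded $f$ and all $m\ge0$. Equivalently, $K_m1\le R\alpha^m$.
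\end{assumption}

\begin{assumption}\label{ass:L2}
There are $R'\ge1$ and $\lambda\in(0,1)$ such that $\|T_mf\|_2\le R'\lambda^m\|f\|_2$ for all $f\in L^2(\mu)$ and all $m\ge0$.
\end{assumption}

\begin{rem}\label{rem:lambda}
The norm of $T_m$ on $L^1(\mu)$ is at most $2$. By interpolation, Assumption \ref{ass:unif} therefore always implies Assumption \ref{ass:L2} with $\lambda=\sqrt\alpha$. It implies it with $\lambda=\alpha$ if $\Qq$ is reversible, since $T_m$ then has the same norm on $L^1(\mu)$ and on $L^\infty(\mu)$. The same holds if $\Qq(x,\cdot)\le C\mu$ for all $x$, since then $\|T_mf\|_\infty\le CR\alpha^{m-1}\|f\|_1$ for $m\ge1$.
\end{rem}

\subsection{A short history of the two thresholds}

BMCs originate in the autoregressive model for cell lineages of Cowan and Staudte \cite{CS}, and their limit theory in the work of Guyon \cite{Guyon}. For a single function, Bitseki Penda and Delmas \cite{BD1,BD2} proved central limit theorems whose normalisation changes at $\alpha=1/\sqrt2$. This is the threshold found by Kesten and Stigum \cite{KS} for finitely many types. Deviation inequalities were obtained in \cite{BDG} and, in Bernstein form for $\alpha<1/2$, in \cite{BHO}.

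The closest work to ours is that of Bitseki Penda \cite{B25}. In order to study a least squares estimator of $\Pp$, it bounds $\sup_{\Gg}|Z_n|$ under Assumption \ref{ass:unif}, with brackets measured by a constant multiple of
\[
d_\Qq(f)=\|\Qq(f^2)\|_\infty^{1/2}.
\]
The bound carries a factor $(2\alpha)^{n/2}$ as soon as $\alpha>1/2$, and it is remarked there that the entropy exponent $\gamma$ is implicitly tied to $\alpha$. This suggests the following question: \emph{for which pairs $(\alpha,\gamma)$ is a class with bracketing entropy $\delta^{-\gamma}$ necessarily Donsker?}

For independent data, Ossiander \cite{Oss} proved that a finite $L^2$ bracketing integral is enough. Along one stationary lineage, the theorem of Doukhan, Massart and Rio \cite{DMR} covers bounded classes for all $\alpha<1$ and $\gamma<2$. Trade-offs between dependence and entropy do occur for sequences with polynomial mixing, see Deb and Mukherjee \cite{DM}. For BMCs, we know of no earlier Donsker theorem under bracketing conditions, and of no lower bound.

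The answer depends on the norm. With $d_\Qq$-brackets there is no trade-off, and nothing happens at $\alpha=1/2$. With the classical $L^2(\mu)$-brackets there is a critical curve, which joins $1/\sqrt2$ to $1/2$. Section \ref{sec:max} states the maximal inequality, Section \ref{sec:conv} the limit theorems, and Section \ref{sec:ex} describes the extremal chains. The proofs are in the Appendix.

\section{A maximal inequality under bracketing}\label{sec:max}

A seminorm $\|\cdot\|$ on functions, with values in $[0,\infty]$, is called \emph{admissible} if $\|f\|_2\le\|f\|\le\|f\|_\infty$ and if $|f|\le|g|$ implies $\|f\|\le\|g\|$. Examples are $d_\Qq$ and $\|\cdot\|_p$ for $p\ge2$. We denote by $\Hh_B(\delta,\Gg,\|\cdot\|)$ the logarithm of the least number of brackets $\{g:\ g^L\le g\le g^U\}$ with $\|g^U-g^L\|\le\delta$ needed to cover $\Gg$. Given an envelope $G\ge\sup_\Gg|g|$ and $r>0$, we set
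\[
J_r(\Gg)=\int_0^{2\|G\|}\big(1+\Hh_B(\delta,\Gg,\|\cdot\|)\big)^r\,d\delta .
\]
If $|f-g|\le\Delta$, then $|T_mf-T_mg|\le K_m\Delta$. So it is $K_m$ that governs the action of the chain on brackets.

\begin{defi}
Let $c_m$ be the least constant such that $\|K_mf\|\le c_m\|f\|$ for all bounded $f\ge0$. The bracket contraction rate of $\|\cdot\|$ is $\rho=\inf_{m\ge1}c_m^{1/m}$.
\end{defi}

Since $T_{m+l}=T_mT_l$, we have $K_{m+l}\le K_mK_l$ and $c_{m+l}\le c_mc_l$. For $r\in(0,1/2]$, we consider two situations:
\begin{itemize}
\item[(S$_r$)] $\nu=\mu$ and $2^r\rho<1$;
\item[(U$_r$)] $\nu$ is arbitrary, Assumption \ref{ass:unif} holds and $2^r\max(\rho,\alpha)<1$.
\end{itemize}

\begin{thm}\label{thm:max}
Let $\|\cdot\|$ be admissible and $r\in(0,1/2]$. There is a constant $C$, independent of $\Gg$, $G$ and $n$, such that
\[
\E\sup_{g\in\Gg}|\mu_n(\widetilde g)|\le
\begin{cases}
C\,|\GG_n|^{-r}J_r(\Gg)&\text{under \textup{(S$_r$)}},\\
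C\,|\GG_n|^{-r}\big(J_r(\Gg)+\|G\|_\infty\big)&\text{under \textup{(U$_r$)}}.
\end{cases}
\]
\end{thm}

Passing from $T_m$ to $K_m$ destroys cancellations. The next lemma shows that, under uniform ergodicity, $\rho$ is nevertheless controlled by the usual rates.

\begin{lem}\label{lem:rho}
Let Assumption \ref{ass:unif} hold.
\begin{itemize}
\item[(i)] For $d_\Qq$, we have $\rho\le\alpha$.
\item[(ii)] If Assumption \ref{ass:L2} holds with $\lambda\ge\alpha$, then for $\|\cdot\|_p$, $2\le p<\infty$, we have $\rho\le\alpha^{1-2/p}\lambda^{2/p}$.
\end{itemize}
\end{lem}

\begin{rem}
Take, as in \cite{B25}, a bounded class with $J_{1/2}(\Gg)<\infty$ for $d_\Qq$. Then $\E\sup_\Gg|Z_n|$ is bounded if $2\alpha^2<1$. Otherwise it is $O((2\alpha^2+\ep)^{n/2})$ for every $\ep>0$. This improves on the order $(2\alpha)^{n/2}$ for every $\alpha>1/2$. Our bounds are in expectation, whereas \cite{B25} gives exponential tails.
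\end{rem}

\section{Study of the uniform convergence}\label{sec:conv}

For $f,g\in L^2(\mu)$, we set
\[
Vf(x)=\frac12\int\big(f(y)+f(z)-2\Qq f(x)\big)^2\,\Pp(x,dy\,dz),\qquad
\sigma^2(g)=\sum_{m\ge0}2^m\mu\big(V(\Qq^mg)\big).
\]

\begin{thm}\label{thm:donsker}
Let $\|\cdot\|$ be admissible and $J_{1/2}(\Gg)<\infty$. Suppose either that \textup{(U$_{1/2}$)} holds and $G$ is bounded, or that \textup{(S$_{1/2}$)} holds and $\|G\ind_{\{G>B\}}\|\to0$ as $B\to\infty$. Then $\Gg$ is Donsker, and the covariance of the limit is the bilinear form associated with $\sigma^2$.
\end{thm}

For $\|\cdot\|_p$, the condition $\|G\ind_{\{G>B\}}\|\to0$ is automatic. We say that \emph{Ossiander's theorem holds} for a BMC if every class $\Gg\subset L^2(\mu)$ with $\int_0^1\Hh_B^{1/2}(\delta,\Gg,\|\cdot\|_2)\,d\delta<\infty$ is Donsker.

\begin{cor}\label{cor:oss}
Let $\nu=\mu$ and let Assumption \ref{ass:unif} hold with $2\alpha^2<1$. Let $\lambda_*$ be the spectral radius of $T_1$ on $L^2(\mu)$. If $2\lambda_*^2<1$, then Ossiander's theorem holds. This is the case if $\Qq$ is reversible, and also if $\alpha<1/2$. When $\Pp(x,\cdot)=\Qq(x,\cdot)^{\otimes2}$, the condition $2\lambda_*^2<1$ is also necessary.
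\end{cor}

\begin{rem}
Case (S$_{1/2}$) does not need uniform ergodicity. In the symmetric Gaussian autoregression $X_{ui}=aX_u+\ep_{ui}$, Mehler's formula shows that $K_m$ has squared Hilbert--Schmidt norm $a^{2m}/(1-a^{2m})$ on $L^2(\mu)$. Hence $\rho\le|a|$, and Ossiander's theorem holds for the stationary process when $2a^2<1$.
\end{rem}

We now come to the critical curve.

\begin{assumption}\label{ass:ent}
The functions of $\Gg$ are bounded by $1$, and there are $A>0$ and $\gamma\in(0,2)$ such that $\Hh_B(\delta,\Gg,\|\cdot\|_2)\le A\delta^{-\gamma}$ for all $\delta>0$.
\end{assumption}

For $0<\alpha<1$, $\alpha\le\lambda\le\sqrt\alpha$ and $0<\gamma<2$, we set
\[
\chi=2\alpha^{2-\gamma}\lambda^\gamma\qquad\text{and}\qquad
\ee=\min\left\{\frac12,\ \frac{\log(1/\alpha)}{\log2+\gamma\log(\lambda/\alpha)}\right\}.
\]
The second term of the minimum is at most $1/2$ exactly when $\chi\ge1$.

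\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass:unif}, \ref{ass:L2} and \ref{ass:ent} hold with $\alpha\le\lambda\le\sqrt\alpha$, and let $\nu$ be arbitrary. If $\chi<1$, then $\Gg$ is Donsker and $\E\sup_\Gg|Z_n|$ is bounded. For any value of $\chi$,
\[
\E\sup_{g\in\Gg}|\mu_n(\widetilde g)|=O(|\GG_n|^{-r})\qquad\text{for all }r<\ee .
\]
\end{thm}

Both the condition and the exponent are optimal.

\begin{thm}\label{thm:lower}
Let $0<\alpha<1$, $\alpha\le\lambda\le\sqrt\alpha$ and $0<\gamma<2$ satisfy $\chi\ge1$. There exist a BMC on $\RR$, with $\nu=\mu$ and with bounded Lebesgue densities for $\Pp$, $\Qq$ and $\mu$, and a class $\Gg$ of continuous functions, such that Assumptions \ref{ass:unif}, \ref{ass:L2} and \ref{ass:ent} hold, $\Gg$ is not Donsker, and for some $c>0$
\[
\E\sup_{g\in\Gg}|\mu_n(\widetilde g)|\ge c\,n^{-2}\,|\GG_n|^{-\ee},\qquad n\ge1 .
\]
\end{thm}

\begin{rem}
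If only Assumption \ref{ass:unif} is known, we take $\lambda=\sqrt\alpha$. The answer to the question of the Introduction is then
\[
2\alpha^{2-\gamma/2}<1,\qquad\text{that is,}\qquad \gamma<4-\frac{2\log2}{\log(1/\alpha)} .
\]
The critical $\alpha$ decreases from $1/\sqrt2$ to $1/2$ as $\gamma$ goes from $0$ to $2$. For reversible chains $\lambda=\alpha$, and $\gamma$ disappears from both $\chi$ and $\ee$.
\end{rem}

\begin{rem}
The triangles $(X_u,X_{u0},X_{u1})$ form a BMC on $S^3$. Its centred kernels act by $f\mapsto\frac12(T_{m-1}\Pp f(x_0)+T_{m-1}\Pp f(x_1))$ for $m\ge1$, where $\Pp f(x)=\int f(x,y,z)\Pp(x,dy\,dz)$. It thus inherits the rates $\alpha$ and $\lambda$, and Theorem \ref{thm:upper} applies to classes of functions of the triangles.
\end{rem}

\section{Extremal chains}\label{sec:ex}

In this section, $\nu=\mu$ and $\Pp(x,\cdot)=\Qq(x,\cdot)^{\otimes2}$.

\subsection{A chain with ageing labels}\label{sec:age}

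Let $\alpha<\lambda\le\sqrt\alpha$ and $\kappa=(\lambda/\alpha)^2\in(1,1/\alpha]$. For $m\ge1$, we set $D_m=\lceil\kappa^{m\gamma/2}\rceil$ and $p_m=1/(m(m+1))$. A state $(i,m,j)$ consists of an age $i\ge0$ and a label $(m,j)$ with $1\le j\le D_m$. Let $\phi(i,m,j)=(i+1,m,j)$, and define
\begin{gather*}
\mu(i,m,j)=\kappa^{-i}b_m,\qquad b_m=(1-\kappa^{-1})\,p_m/D_m\le1/2,\\
\Qq(x,y)=\alpha\ind_{\{y=\phi(x)\}}+\big(1-\alpha\kappa\ind_{\{\mathrm{age}(y)\ge1\}}\big)\mu(y).
\end{gather*}
The image of $\mu$ under $\phi$ is $\kappa\ind_{\{\mathrm{age}\ge1\}}\mu$. Hence $\Qq$ is a Markov kernel and $\mu\Qq=\mu$. As $\Qq f-\alpha f\circ\phi$ is constant, we have
\begin{equation}\label{eq:Tage}
T_mf=\alpha^m\big(f\circ\phi^m-\mu(f\circ\phi^m)\big).
\end{equation}
Since $\|f\circ\phi\|_2\le\sqrt\kappa\,\|f\|_2$, Assumptions \ref{ass:unif} and \ref{ass:L2} hold with $R=2$ and $R'=1$.

Let $B_m=\{(m,m,j):1\le j\le D_m\}$, and let $\Gg$ consist of the indicators of the finite subsets of $\bigcup_mB_m$. Classes of this kind are classical for independent data \cite{DD}. Here, the fluctuations of the labels drawn in generation $n-m$ reach generation $n$ with weight $\alpha^m$. They arrive in a set so small for $\mu$ that the class can read $D_m$ of them separately.

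\begin{rem}
Applying \eqref{eq:Tage} to the indicator of a point of $B_m$ shows that $\lambda_*=\lambda$. With $\alpha=1/2$ and $\lambda=1/\sqrt2$, Corollary \ref{cor:oss} shows that Ossiander's theorem fails. So it holds for all BMCs with $\nu=\mu$ and uniform rate $\alpha$ if and only if $\alpha<1/2$.
\end{rem}

\subsection{Chains with a small $L^2$ rate}

The restriction $\lambda\ge\alpha$ in Theorem \ref{thm:upper} loses nothing in the exponent.

\begin{prop}\label{prop:small}
Let $0<\lambda<\alpha\le1$ and $\gamma>0$. There exist a BMC with $K_m1\le2\alpha^m$ which satisfies Assumption \ref{ass:L2}, and a class $\Gg$ bounded by $1$ with $\Hh_B(\delta,\Gg,\|\cdot\|_\infty)\le\delta^{-\gamma}$, such that $\E\sup_\Gg|\mu_n(\widetilde g)|\ge c\,n^{-1/\gamma}\alpha^n$ for some $c>0$ and all $n\ge1$.
\end{prop}

The case $\alpha=1$ shows that Assumption \ref{ass:L2} alone gives no rate polynomial in $|\GG_n|$, however small $\lambda$ and $\gamma$ are.

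\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $r\in(0,1/2]$ satisfy $2^r\alpha(\lambda/\alpha)^{\gamma r}<1$. Every $r\in(0,\ee)$ does, and so does $r=1/2$ if $\chi<1$. As $\gamma r<1$, we can choose $\theta\in(\gamma r,1)$ with $2^r\alpha(\lambda/\alpha)^\theta<1$. Let $p=2/\theta$. By Lemma \ref{lem:rho}(ii), (U$_r$) holds for $\|\cdot\|_p$.

Brackets may be clipped to $[-1,1]$, and then $\|g^U-g^L\|_p\le2\|g^U-g^L\|_2^\theta$. Hence $\Hh_B(\delta,\Gg,\|\cdot\|_p)\le A(\delta/2)^{-\gamma/\theta}$. Since $\gamma r<\theta$, we get $J_r(\Gg)<\infty$ with $G=1$. We conclude with Theorems \ref{thm:max} and \ref{thm:donsker}. \qed

\subsection{Proof of Theorem \ref{thm:max}}

We use chaining with adaptive truncation, due to Bass \cite{Bass} and Ossiander \cite{Oss}, along partitions of the sizes used by Talagrand \cite{Tal}. The difficulty is that the conditional variances are random and are not controlled by $\|\cdot\|$. We keep them inside the supremum, as is done for offset complexities \cite{LRS}. The new point is that they add up to an empirical process of an earlier generation, over a class with smaller brackets.

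Let $q\in\NN$ and let $\boldsymbol\delta=(\delta_k)_{k\ge q}$ be positive and nonincreasing. Let $H$ be a bounded function. A finite family $f=(f^t)_{t\in I}$ is called \emph{$(q,\boldsymbol\delta,H)$-chained} if there are successively finer partitions $(\Aa_k)_{k\ge q}$ of $I$ and functions $\Delta_k^t$ such that:
\begin{itemize}
\item[(a)] $\log|\Aa_k|\le2^k$, and $\Delta_k^t$ depends on $t$ only through its cell in $\Aa_k$;
\item[(b)] $H\ge\Delta_q^t\ge\Delta_{q+1}^t\ge\dots\ge0$ and $\|\Delta_k^t\|\le\delta_k$;
\item[(c)] $|f^t|\le\Delta_q^t$, and $|f^t-f^{t'}|\le\Delta_k^t$ if $t,t'$ are in the same cell of $\Aa_k$.
\end{itemize}
As $I$ is finite, we may assume that for $k$ large the cells are singletons and $\Delta_k^t=0$. We set
\[
U_n(f)=\E\max_{t\in I}\mu_n(\widetilde{f^t}),\qquad \Gamma=\sum_{k\ge q}2^{kr}\delta_k,\qquad \beta=\frac1{1-r}\in(1,2].
\]

\begin{lem}\label{lem:step}
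Let $n\ge0$, $L\ge1$, and let $w>0$ satisfy $w\ge17c_L$. Set $a_k=\delta_k2^{(n-k)(1-r)}$. If $f$ is $(q,\boldsymbol\delta,H)$-chained, there is a $(q,w\boldsymbol\delta,17K_LH)$-chained family $\widehat f$ such that
\[
U_{n+L}(f)\le U_n(\widehat f\,)+6\cdot2^{-nr}\Gamma+\nu\Qq^{n+L}\big(H\ind_{\{H>a_q\}}\big).
\]
\end{lem}

\begin{proof}
We omit the index $t$ when possible. Note that
\begin{equation}\label{eq:ak}
a_{k+1}\le a_k/\sqrt2,\qquad (\delta_k/a_k)^\beta=2^{k-n},\qquad \sum_{k\ge q}a_k2^{k-n}=2^{-nr}\Gamma .
\end{equation}

\emph{Step 1: chaining.} Let $f_q^t=0$. For $k>q$, let $f_k^t=f^{t'}$, where $t'$ is a fixed representative of the cell of $t$ in $\Aa_k$. By (a) and (c), $|f-f_k|\le\Delta_k$ and $|f_{k+1}-f_k|\le\Delta_k$ for $k\ge q$. Define, pointwise on $S$, $\tau=\inf\{k\ge q:\Delta_k>a_k\}$, with $\Delta_\infty=0$ and $f_\infty=f$. Set
\[
h_k=(f_{k+1}-f_k)\ind_{\{\tau>k\}}+\Delta_{k+1}\ind_{\{\tau=k+1\}},\qquad
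\Lambda_k=\Delta_k\ind_{\{\tau=k\}}+\frac{\Delta_k^2}{a_k}\ind_{\{\tau>k\}},
\]
and $\Lambda=\sum_{k\ge q}\Lambda_k$. The function $h_k^t$ depends only on the cell of $t$ in $\Aa_{k+1}$, and $\Lambda_k^t$ only on its cell in $\Aa_k$. Both vanish for $k$ large. Moreover $|h_k|\le2\Delta_k\ind_{\{\tau>k\}}\le2a_k$. By telescoping,
\[
\Delta_q\ind_{\{\tau=q\}}+\sum_{k\ge q}h_k=f_\tau+\Delta_\tau\in[f,\ f+2\Delta_\tau].
\]
It follows that
\begin{equation}\label{eq:sandwich}
f\le H\ind_{\{H>a_q\}}+\sum_{k\ge q}h_k,\qquad
\sum_{k\ge q}\Big(h_k+\frac{h_k^2}{2a_k}\Big)\le f+2\Lambda .
\end{equation}

\emph{Step 2: conditioning on generation $n$.} For $v\in\GG_n$, let $\eta_v$ be the empirical measure of the $2^L$ descendants of $v$ in $\GG_{n+L}$. Given $\Ff_n$, the $\eta_v$ are independent with means $\Qq^L(X_v,\cdot)$. Let $|h|\le b$. Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
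\[
\E\big[e^{\eta_v(h)/b}\mid\Ff_n\big]\le\exp\big(\Qq^L(h/b+h^2/b^2)(X_v)\big).
\]
Put $\pi=\mu_n\Qq^L$ and $W(h,b)=\mu_{n+L}(h)-\pi(h+h^2/b)$. Multiplying over $v$, we get $\E\exp(2^nW(h,b)/b)\le1$. By Jensen's inequality again, $W_k=\max_tW(h_k^t,2a_k)$ satisfies
\[
\E W_k\le2a_k2^{-n}\log|\Aa_{k+1}|\le4a_k2^{k-n}.
\]
Now define $\widehat f^{\,t}=T_L(f^t+2\Lambda^t)$, which has $\mu$-mean zero. We have $\pi(f^t+2\Lambda^t)=\mu(f^t)+2\mu(\Lambda^t)+\mu_n(\widehat f^{\,t})$. So \eqref{eq:sandwich} gives, for all $t$,
\begin{equation}\label{eq:onestep}
\mu_{n+L}(\widetilde{f^t})\le\mu_n(\widehat f^{\,t})+2\mu(\Lambda^t)+\sum_{k\ge q}W_k+\mu_{n+L}\big(H\ind_{\{H>a_q\}}\big).
\end{equation}
Since $1<\beta\le2$, we have $\Lambda_k\le a_k(\Delta_k/a_k)^\beta$ and $\mu(\Delta_k^\beta)\le\delta_k^\beta$. By \eqref{eq:ak}, $\mu(\Lambda^t)\le2^{-nr}\Gamma$ and $\sum_k\E W_k\le4\cdot2^{-nr}\Gamma$. Taking the maximum and the expectation in \eqref{eq:onestep} yields the announced inequality.

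\emph{Step 3: the new family is chained.} Fix $j\ge q$. For $j\le k<\tau$ we have $\Delta_k\le\min(\Delta_j,a_k)$. Therefore
\[
0\le\sum_{k\ge j}\Lambda_k\le\Delta_j+\sum_{k:\,a_k\ge\Delta_j}\frac{\Delta_j^2}{a_k}+\sum_{k:\,a_k<\Delta_j}a_k
\le\Big(1+\frac2{1-2^{-1/2}}\Big)\Delta_j\le8\Delta_j,
\]
where we used the first part of \eqref{eq:ak}. With $j=q$, this gives $|f+2\Lambda|\le17\Delta_q$. If $t,t'$ are in the same cell of $\Aa_j$, then $\Lambda_k^t=\Lambda_k^{t'}$ for $k<j$, and so
\[
\big|(f^t+2\Lambda^t)-(f^{t'}+2\Lambda^{t'})\big|\le17\Delta_j^t .
\]
Hence $\widehat f$ satisfies (a)--(c) with the same partitions and the functions $17K_L\Delta_k^t$, whose seminorms are at most $w\delta_k$.
\end{proof}

\subsection*{Iteration}

Fix $\vartheta\in(\rho,2^{-r})$, with $\vartheta>\alpha$ under (U$_r$). By submultiplicativity, we can choose $L$ such that $17c_L\le\vartheta^L$ and, under (U$_r$), $17R\alpha^L\le\vartheta^L$. Put $\ep=(2^r\vartheta)^L<1$, $j=\lfloor n/L\rfloor$ and
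\[
H_l=(17K_L)^lH,\qquad a_{l,n}=\vartheta^{lL}\delta_q\,2^{(n-(l+1)L-q)(1-r)} .
\]
We apply Lemma \ref{lem:step} $j$ times with $w=\vartheta^L$, going from generation $n$ down to generation $n-jL$. Bounding the last family by its envelope $H_j$, we get
\begin{multline*}
U_n(f)\le6\cdot2^{(L-n)r}\,\Gamma\sum_{l<j}\ep^l+\sum_{l<j}\nu\Qq^{n-lL}\big(H_l\ind_{\{H_l>a_{l,n}\}}\big)\\
+\nu\Qq^{n-jL}(H_j)+\mu(H_j).
\end{multline*}
Here $\|H_l\|\le\vartheta^{lL}\|H\|$. Under (S$_r$), all the measures $\nu\Qq^m$ equal $\mu$. Under (U$_r$), $\|H_l\|_\infty\le\vartheta^{lL}\|H\|_\infty$, so replacing them by $\mu$ costs at most
\[
R\|H\|_\infty\sum_{l\le j}\alpha^{n-lL}\vartheta^{lL}\le C\vartheta^n\|H\|_\infty .
\]
Write $[H]=\|H\|$ under (S$_r$) and $[H]=\|H\|_\infty$ under (U$_r$). In both cases,
\begin{equation}\label{eq:iter}
2^{nr}U_n(f)\le C\Gamma+C(2^r\vartheta)^n[H]+\sum_{l<j}E_{l,n},
\end{equation}
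where
\begin{equation}\label{eq:E}
E_{l,n}=2^{nr}\mu\big(H_l\ind_{\{H_l>a_{l,n}\}}\big)\le2^{nr}a_{l,n}^{1-\beta}\|H_l\|^\beta\le2^{(L+q)r}\delta_q^{1-\beta}\|H\|^\beta\,\ep^l .
\end{equation}
The constant $C$ does not depend on $n$, $q$, $\boldsymbol\delta$, $H$ or $f$.

\subsection*{From brackets to chained families}

We may assume that $J_r(\Gg)<\infty$. We may also assume that $\|G\|>0$: otherwise the expectation is at most $\nu\Qq^n(G)$, which is $0$ under (S$_r$) and at most $R\alpha^n\|G\|_\infty$ under (U$_r$). Set $e_0=2\|G\|$,
\[
e_k=\inf\{\delta>0:\Hh_B(\delta,\Gg,\|\cdot\|)\le2^{k-1}\}\le e_0\quad(k\ge1),
\]
and $\delta_k=e_k+2^{-k}e_0$. If $k\ge1$ and $\delta<e_k$, then $2^{k-1}<\Hh_B(\delta,\Gg,\|\cdot\|)$. Writing $e_k=\int_0^{e_0}\ind_{\{\delta<e_k\}}d\delta$ and summing a geometric series, we obtain
\begin{equation}\label{eq:Gamma}
\sum_{k\ge0}2^{kr}\delta_k\le C_rJ_r(\Gg).
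\end{equation}
For each $k\ge1$, cover $\Gg$ by at most $\exp(2^{k-1})$ brackets of size at most $\delta_k$, and assign to each $g$ one bracket $[g_k^L,g_k^U]$ that contains it. Let $\Aa_k$ be the partition of $\Gg$ according to the first $k$ brackets, so that $\log|\Aa_k|\le2^k-1$. Set
\[
\Delta_k^g=\min\{2G,\ g_1^U-g_1^L,\dots,g_k^U-g_k^L\}.
\]
Suppose that $G$ is bounded and let $\Gg_0\subset\Gg$ be finite. Distinguishing two signs doubles the number of cells, so the family $(\pm g)_{g\in\Gg_0}$ is $(0,\boldsymbol\delta,2G)$-chained. Since $\|2G\|\le\delta_0$ and $\|2G\|\le J_r(\Gg)$, inequalities \eqref{eq:iter}--\eqref{eq:Gamma} give the announced bound for $\E\max_{\Gg_0}|\mu_n(\widetilde g)|$.

If $G$ is unbounded, only (S$_r$) is concerned. We multiply all the functions by $\ind_{\{G\le B\}}$, keep the same $\boldsymbol\delta$, and let $B\to\infty$ by dominated convergence. Finally, we let $\Gg_0$ increase to $\Gg$. \qed

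\subsection{Proof of Lemma \ref{lem:rho}}

(i) From $T_m=T_{m-1}\Qq$ we get $K_m\le K_{m-1}\Qq$. So, for $f\ge0$,
\[
d_\Qq(K_mf)\le\|K_mf\|_\infty\le R\alpha^{m-1}\|\Qq f\|_\infty\le R\alpha^{m-1}d_\Qq(f).
\]

(ii) Let $\alpha_p=\alpha^{1-2/p}\lambda^{2/p}\ge\alpha$. By the Riesz--Thorin theorem, there is $C\ge R$ such that, for all $m$, the norm of $T_m$ on $L^p(\mu)$ is at most $C\alpha_p^m$. Fix $m\ge1$ and put $b=C\alpha_p^m$, so that also $K_m1\le b$. Since $K_m\le\Qq^m+\mu=T_m+2\mu$, we have
\[
K_mf\le|T_mf|+2\mu(f)\qquad\text{for bounded }f\ge0 .
\]
Set $f_0=f$ and $f_{i+1}=|T_mf_i|$. Then $\|f_i\|_p\le b^i\|f\|_p$, and by induction on $j$,
\[
K_m^jf\le f_j+2\sum_{i<j}\mu(f_i)\,b^{j-1-i}.
\]
As $K_{mj}\le K_m^j$, it follows that $c_{mj}\le b^j+2jb^{j-1}$. Letting $j\to\infty$ gives $\rho\le C^{1/m}\alpha_p$, and we let $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:donsker}}

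\emph{Marginals.} Their convergence is known under closely related assumptions \cite{BD1,BD2}. We give a short proof, because we shall also need \eqref{eq:cf} below when $2\alpha^2\ge1$.

Let $\vartheta\in(\rho,1)$ and choose $L$ with $c_L\le\vartheta^L$. Since $T_{jL+i}=\Qq^iT_{jL}$ and $\Qq$ contracts $L^2(\mu)$, we have
\begin{equation}\label{eq:decay}
\|T_mg\|_2\le C\vartheta^m\|g\|,
\end{equation}
first for bounded $g$, and then by truncation whenever $\|g\|<\infty$.

Let $g$ be bounded. We have $Z_n(g)=\xi_n(g)+Z_{n-1}(\sqrt2\,\Qq g)$, where
\[
\xi_n(g)=2^{-n/2}\sum_{v\in\GG_{n-1}}\big(g(X_{v0})+g(X_{v1})-2\Qq g(X_v)\big).
\]
Given $\Ff_{n-1}$, this is a sum of independent centred terms of size $O(2^{-n/2})$, with total variance $\mu_{n-1}(Vg)$. Moreover $Vg\le2\Qq(\widetilde g^{\,2})$. Iterating and using orthogonality, we get
\begin{equation}\label{eq:var}
\E\,Z_{n-M}(2^{M/2}\Qq^Mg)^2\le2\sum_{m=M}^n2^m\,\nu\Qq^{n-m}\big((T_mg)^2\big),\qquad0\le M\le n.
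\end{equation}
Suppose that either (S$_{1/2}$) holds, or Assumption \ref{ass:unif} holds with any $\alpha<1$. Then \eqref{eq:var} with $M=0$ shows that $\mu_n(h)\to\mu(h)$ in probability for all bounded $h$. By Taylor's formula,
\[
\E\big[e^{is\xi_n(g)}\mid\Ff_{n-1}\big]=e^{-s^2\mu_{n-1}(Vg)/2}+O(2^{-n/2}),
\]
which tends to $e^{-s^2\mu(Vg)/2}$ in $L^1$. Let $\sigma_M^2(g)$ be the sum of the first $M$ terms of $\sigma^2(g)$. By induction on $M$, as $n\to\infty$,
\begin{equation}\label{eq:cf}
\E e^{isZ_n(g)}=e^{-s^2\sigma_M^2(g)/2}\;\E e^{isZ_{n-M}(2^{M/2}\Qq^Mg)}+o(1).
\end{equation}
In particular,
\begin{equation}\label{eq:varlow}
\text{if $Z_n(g)$ converges in law to $\mathcal N(0,v)$, then $v\ge\sigma^2(g)$.}
\end{equation}
Under (S$_{1/2}$) or (U$_{1/2}$), the right side of \eqref{eq:var} tends to $0$ as $M\to\infty$, uniformly in $n$, and $\sigma^2(g)\le2\sum_m2^m\|T_mg\|_2^2\le C\|g\|^2$. So \eqref{eq:cf} shows that $Z_n(g)$ converges in law to $\mathcal N(0,\sigma^2(g))$. Joint convergence follows by linearity.

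\emph{Tightness for bounded $G$.} Take $r=1/2$, and the partitions $\Aa_k$ and the numbers $\delta_k$ built in the proof of Theorem \ref{thm:max}, with a positive constant as envelope $G$. Let $g^{(q)}$ be a fixed representative of the cell of $g$ in $\Aa_q$. For finite $\Gg_0\subset\Gg$, the family $(\pm(g-g^{(q)}))_{g\in\Gg_0}$ is $(q,(\delta_k)_{k\ge q},2G)$-chained. The right side of \eqref{eq:iter} does not depend on $\Gg_0$. For fixed $l$, we have $E_{l,n}=0$ for $n$ large, because $H_l$ is bounded and $a_{l,n}\to\infty$. By \eqref{eq:E} and dominated convergence,
\[
\limsup_{n\to\infty}\E\sup_{g\in\Gg}\big|Z_n(g)-Z_n(g^{(q)})\big|\le C\sum_{k\ge q}2^{k/2}\delta_k ,
\]
and this tends to $0$ as $q\to\infty$ by \eqref{eq:Gamma}. We now use the following criterion \cite[Theorems 1.5.4 and 1.5.6]{VW}. Bounded processes converge weakly to a tight limit if their marginals converge and if, for each $\eta>0$, there is a finite partition of the index set such that, for $n$ large, the largest oscillation over a cell exceeds $\eta$ with probability at most $\eta$. Hence $\Gg$ is Donsker.

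\emph{Unbounded $G$.} The class $\{g\ind_{\{G\le B\}}\}$ is Donsker by the above. By Theorem \ref{thm:max},
\[
\sup_n\E\sup_{g\in\Gg}\big|Z_n(g\ind_{\{G>B\}})\big|\le C\int_0^{2\|G\ind_{\{G>B\}}\|}\big(1+\Hh_B(\delta,\Gg,\|\cdot\|)\big)^{1/2}d\delta,
\]
which tends to $0$ as $B\to\infty$. Also, $\sigma$ is a seminorm with $\sigma\le C\|\cdot\|$ by \eqref{eq:decay}. Both conditions of the criterion, and the formula for the covariance, therefore pass to $\Gg$. \qed

\subsection{Proof of Corollary \ref{cor:oss}}

If $2\lambda_*^2<1$, then Assumption \ref{ass:L2} holds with some $\lambda\in[\alpha,1/\sqrt2)$. By Lemma \ref{lem:rho}(ii), (S$_{1/2}$) holds for $\|\cdot\|_2$. A finite cover by brackets provides an envelope in $L^2(\mu)$, and Theorem \ref{thm:donsker} applies. The two special cases follow from Remark \ref{rem:lambda}.

Conversely, suppose that Ossiander's theorem holds. Then $(Z_n(g))_n$ is bounded in probability for each $g\in L^2(\mu)$. By the Banach--Steinhaus theorem for the continuous linear maps $Z_n:L^2(\mu)\to L^0(\PP)$, there is $C$ such that $\PP(|Z_n(g)|>C\|\widetilde g\|_2)\le1/10$ for all $n$ and $g$.

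Let $g$ be bounded. Theorem \ref{thm:donsker}, applied with $d_\Qq$, shows that $Z_n(g)$ tends in law to $\mathcal N(0,\sigma^2(g))$. Hence $\sigma(g)\le C\|\widetilde g\|_2$. For independent sisters, $\mu(V(\Qq^mg))=\|T_mg\|_2^2-\|T_{m+1}g\|_2^2$. Consequently, for some $C'>1$,
\[
\Sigma(g):=\sum_{m\ge0}2^m\|T_mg\|_2^2\le2\sigma^2(g)\le C'\|\widetilde g\|_2^2 .
\]
We finish with the Lyapunov argument of Datko \cite{Datko}. We have $\Sigma(\sqrt2\,T_1g)=\Sigma(g)-\|\widetilde g\|_2^2\le(1-1/C')\Sigma(g)$. Thus $2^m\|T_mg\|_2^2\le C'(1-1/C')^m\|g\|_2^2$, and by density $2\lambda_*^2<1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first work on a countable space, with $\nu=\mu$ and independent sisters.

\emph{Case $\lambda=\alpha$.} Here $\chi=2\alpha^2\ge1$. Let $\mu$ be uniform on $\{-1,1\}$, let $\Qq(x,\cdot)=\alpha\delta_x+(1-\alpha)\mu$, and let $\Gg=\{g\}$ with $g(x)=x$. The three assumptions hold, $\Qq^mg=\alpha^mg$, and $\sigma^2(g)=(1-\alpha^2)\sum_m\chi^m=\infty$. By \eqref{eq:varlow}, $\Gg$ is not Donsker. By \eqref{eq:mto}, $\E|\mu_n(g)|\ge\alpha^n=|\GG_n|^{-\ee}$.

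\emph{Case $\lambda>\alpha$.} We take the chain and the class of Section \ref{sec:age}. Note that $\chi=2\alpha^2\kappa^{\gamma/2}$.

We first check the entropy. Given $\delta>0$, let $M\ge0$ be the least integer with $\kappa^{-M-1}\le\delta^2$. Prescribing a set on $B_1\cup\dots\cup B_M$ defines a bracket of squared size at most $\mu(\mathrm{age}>M)=\kappa^{-M-1}$. If $M=0$, one bracket is enough. Otherwise
\[
\Hh_B(\delta,\Gg,\|\cdot\|_2)\le\sum_{m\le M}D_m\le C\kappa^{M\gamma/2}\le C\delta^{-\gamma}.
\]
So Assumption \ref{ass:ent} holds.

For $x=(m,m,j)\in B_m$, let $x^0=(0,m,j)$. By \eqref{eq:Tage} and the definition of $\Qq$,
\begin{equation}\label{eq:x0}
T_m\ind_x=\alpha^m(\ind_{x^0}-b_m),\qquad \Qq(y,x^0)=b_m\quad\text{for every state }y.
\end{equation}
Moreover, by separating signs, every finitely additive map $Z$ on $\Gg$ satisfies
\begin{equation}\label{eq:l1}
\sup_{g\in\Gg}|Z(g)|\ge\frac12\sum_{m\ge1}\sum_{x\in B_m}|Z(\ind_x)| .
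\end{equation}

Suppose that $\Gg$ is Donsker, with limit $Z$. Then $Z$ is almost surely finitely additive, and $\E\sup_\Gg|Z|<\infty$ because $Z$ is a bounded Gaussian process (Fernique's theorem). By \eqref{eq:varlow} and \eqref{eq:x0}, for $x\in B_m$,
\[
\E Z(\ind_x)^2\ge2^m\mu\big(V(\Qq^m\ind_x)\big)=(2\alpha^2)^mb_m(1-b_m).
\]
Then \eqref{eq:l1} gives
\[
\E\sup_\Gg|Z|\ge c\sum_{m\ge1}\big((2\alpha^2)^mD_m\,p_m\big)^{1/2}\ge c\sum_{m\ge1}\frac{\chi^{m/2}}{m+1}=\infty,
\]
which is a contradiction.

For the rate, let $m=\lceil n\log2/\log(2\kappa^{\gamma/2})\rceil\in\{1,\dots,n\}$ and $N=2^{n-m}$. Then $N\le D_m$ and $\alpha^m\ge\alpha|\GG_n|^{-\ee}$. Let $x\in B_m$. The expected number of individuals of $\GG_{n-m}$ in state $x^0$ is $Nb_m\le1/2$. So $\mu_{n-m}(\ind_{x^0})=0$ with probability at least $1/2$. By \eqref{eq:mto}, \eqref{eq:x0} and Jensen's inequality,
\[
\E|\mu_n(\ind_x)-\mu(x)|\ge\alpha^m\,\E|\mu_{n-m}(\ind_{x^0})-b_m|\ge\alpha^mb_m/2 .
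\]
Summing over $B_m$ in \eqref{eq:l1}, we get
\[
\E\sup_{g\in\Gg}|\mu_n(\widetilde g)|\ge\tfrac14(1-\kappa^{-1})\,p_m\,\alpha^m\ge c\,n^{-2}|\GG_n|^{-\ee}.
\]

\emph{Transfer to $\RR$.} Number the states by integers $e$ and set $I_e=[2e,2e+1]$. From a point of $I_e$, each daughter independently draws $e'$ according to $\Qq(e,\cdot)$, and then a uniform point of $I_{e'}$. From a point outside the intervals, she draws $e'$ according to $\mu$ instead. All the densities are at most $1$.

For $m\ge1$, the new function $T_mf$ vanishes outside the intervals. On $I_e$, it equals the old $T_m\bar f(e)$, where $\bar f(e)=\int_{I_e}f$. So both rates are preserved. Finally, we replace each $\ind_e$ by a continuous $[0,1]$-valued function equal to $1$ on $I_e$, these functions having disjoint supports. Neither the entropy bound nor the law of the empirical process changes. \qed

\subsection{Proof of Proposition \ref{prop:small}}

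Let $\ep=(\lambda/\alpha)^2$ and $\omega(k)=(1-\ep)\ep^k$ for $k\in\NN$. Let $M_0(k,\cdot)=\delta_{k-1}$ for $k\ge1$ and $M_0(0,\cdot)=\omega$. Then $\omega$ is invariant, and $\omega((M_0f)^2)=\ep\,\omega(f^2)$ whenever $\omega(f)=0$.

On $S=\NN^\NN$, let $\mu=\omega^{\otimes\NN}$, and let $M$ move the coordinates independently according to $M_0$. The orthogonal decomposition of $L^2(\mu)$ into tensor products of centred functions shows that $\|M\widetilde f\|_2\le\sqrt\ep\,\|f\|_2$. We take $\Qq=\alpha M+(1-\alpha)\mu$. Then $T_m=\alpha^m(M^m-\mu)$, which gives both rates.

Let $\Gg=\{g_i:i\ge3\}$, with $g_i(x)=(\log i)^{-1/\gamma}\ind_{\{x_i=0\}}$. All the $g_i$ with $\log i\ge\delta^{-\gamma}$ lie in the bracket $[0,\delta]$, and the entropy bound follows. With probability at least $1-e^{-1}$, some coordinate of $X_\emptyset$ with index $i\in[3,3+\ep^{-n-1}]$ exceeds $n$. For this $i$,
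\[
|T_ng_i(X_\emptyset)|=(1-\ep)\,\alpha^n(\log i)^{-1/\gamma}\ge c\,n^{-1/\gamma}\alpha^n .
\]
By \eqref{eq:mto} and Jensen's inequality, $\E\sup_i|\mu_n(\widetilde g_i)|\ge\E\sup_i|T_ng_i(X_\emptyset)|$, and the result follows. \qed

\end{document}
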